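# A short proof of the uniform rate of conditional quantile estimation in the single functional index model under random censorship

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give an elementary proof of the uniform almost complete rate stated by Kadiri, Rabhi and Bouchentouf for the kernel conditional quantile of censored, polynomially α-mixing data with a single functional index. It uses no exponential inequality, no estimator of a derivative and no limit theorem for the Kaplan–Meier estimator. The published hypotheses are incompatible. We discard one bandwidth condition, take the mixing exponent larger than 3, and make explicit the non-degeneracy conditions used in the original argument. We also assume that the covariate has a moment of some positive order, and show that this cannot simply be dropped. The published rate then holds, even without its covariance term.

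**Keywords:** Conditional quantile, censored data, functional single index, kernel estimator, maximal inequality, strong mixing processes

**MSC:** 62G05, 62G20, 62N01, 62M10

## 1 Introduction

In the single functional index model of Ferraty *et al.* [7], a response depends on a Hilbertian covariate $X$ through one projection $\langle X,\theta\rangle$. Kernel conditional quantiles with functional covariates were studied by Ferraty *et al.* [8] for mixing data, and by Chaouch and Khardani [5] for censored ergodic data.

Kadiri *et al.* [12] combined the index structure, censoring and α-mixing. Their main result [12, Theorem 4.2] is, in notation recalled below,

$$
\sup_{\theta,x}|\hat\zeta_\theta(\gamma,x)-\zeta_\theta(\gamma,x)|
=\mathcal O_{a.co.}\left(\rho_n^{1/l}+\Big(\frac{s_n''^{\,2}\log N_n}{n^2}\Big)^{1/(2l)}\right),
\tag{1.1}
$$

$$
\rho_n=h_K^{b_1}+h_H^{b_2}+\sqrt{\frac{\log N_n}{n\,h_H^{2l-1}\phi(h_K)}} .
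$$

Here $N_n$ is the product of the covering numbers of the ranges of $x$ and $\theta$, and $s_n''^{\,2}$ is a sum of covariances. Later work treats independent data (Hamri *et al.* [10]) and the regression function (Attaoui *et al.* [2]). We know of no other proof of (1.1).

The argument of [12] expands the estimator to order $l$ and controls its derivatives through a seven-term decomposition. It relies on the Fuk–Nagaev inequality, on a law of the iterated logarithm for the Kaplan–Meier estimator, and on an argument of Ling *et al.* [13].

Two observations replace all of this.

- The estimator lies between two translates of its unsmoothed version. By monotonicity, its quantile is located by its values at two points, so no derivative has to be estimated.
- One maximal inequality, proved from Chebyshev's inequality, controls the numerator, the denominator and the Kaplan–Meier estimator together. Its mixing term does not depend on the number of functions. We can therefore use a very fine net, and need no relation between the mixing exponent and the covering exponent.

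Such a relation is usual under polynomial mixing (see Andrews and Pollard [1]; for geometric mixing see Dedecker *et al.* [6]).

Several ideas come from earlier work. That strong mixing is "ρ-mixing except on small sets" is due to Bradley [3], and Lemma 5.1 is a quantitative form of this principle. Random signs are used to sum covariances in Rio [14]. Halving an interval is the usual way to bound moments of ρ-mixing sums (see Shao [16]). The splitting of covariance sums [9], the logarithmic expansion of the Kaplan–Meier estimator [4] and the inversion by monotonicity [15] are classical.

The only fact about mixing that we quote is the covariance inequality [11]. If $U$ and $V$ are bounded, and measurable for σ-fields $\mathcal A$ and $\mathcal B$ respectively, then

$$
|\mathrm{Cov}(U,V)|\le4\,\alpha(\mathcal A,\mathcal B)\|U\|_\infty\|V\|_\infty,
\tag{1.2}
$$

where $\alpha(\mathcal A,\mathcal B)=\sup_{A\in\mathcal A,B\in\mathcal B}|\mathbb P(A\cap B)-\mathbb P(A)\mathbb P(B)|$.

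As printed, the hypotheses of [12, Theorem 4.2] contradict one another. We make no use of this, and work under the satisfiable hypotheses of Section 2. Section 3 proves the rate and deduces (1.1) for two natural repairs of the bandwidth conditions. Section 4 compares the two sets of hypotheses and lists what we add. The lemmas are proved in Section 5.

## 2 The model and the estimates

### 2.1 The framework

Let $(X_i,T_i)_{i\ge1}$ be a strictly stationary sequence in $\mathcal H\times\mathbb R$, where $\mathcal H$ is a separable Hilbert space. The censoring times $C_i$ are i.i.d., independent of this sequence, with continuous distribution function $G=1-\bar G$. We observe

$$Z_i=(X_i,Y_i,\delta_i),\qquad Y_i=\min(T_i,C_i),\qquad \delta_i=\mathbf 1_{T_i\le C_i}.$$

Fix $\gamma\in(0,1)$ and sets $\Theta,\mathcal S\subset\mathcal H$, and put

$$
F(\theta,t,x)=\mathbb P\big(T\le t\mid\langle X,\theta\rangle=\langle x,\theta\rangle\big),\qquad
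\zeta=\zeta_\theta(\gamma,x)=\inf\{t:F(\theta,t,x)\ge\gamma\}.
$$

The positive constants $c$ and $C$ may change from line to line, but do not depend on $n$, $t$ or $(\theta,x)\in\Theta\times\mathcal S$. We write $U_n=\mathcal O_{a.co.}(u_n)$ if $|U_n|\le Cu_n$ outside events whose probabilities are summable. Throughout, $n$ is large.

### 2.2 The estimators

The Kaplan–Meier estimator of $\bar G$ is

$$
\bar G_n(t)=\prod_{i:\,Y_{(i)}\le t}\Big(1-\frac{1-\delta_{(i)}}{n-i+1}\Big)\quad\text{for }t<Y_{(n)},
$$

and $\bar G_n(t)=0$ otherwise. Write $K_i=K(\langle x-X_i,\theta\rangle/h_K)$, and $K_{\theta,x}$ for the same function of a generic $X$. With $0/0=0$, the estimators of [12] are

$$
\hat F(\theta,t,x)=\frac{\sum_{i=1}^n\delta_iK_i\,H\big((t-Y_i)/h_H\big)/\bar G_n(Y_i)}{\sum_{i=1}^nK_i},
\qquad
\hat\zeta_\theta(\gamma,x)=\inf\{t:\hat F(\theta,t,x)\ge\gamma\}.
$$

We denote by $F^\circ(\theta,t,x)$ the same ratio with $\mathbf 1_{Y_i\le t}$ in place of $H((t-Y_i)/h_H)$.

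### 2.3 Assumptions on the functional variable

Let $\phi=\phi(h_K)\in(0,1]$ and $B=\{z:K(\langle x-z,\theta\rangle/h_K)>0\}$.

**(U1)** The mixing coefficients of $(Z_i)$ satisfy $\alpha(k)\le Ck^{-a}$ for some $a\ge2$.

**(U2)** $\mathbb P(X\in B)\le C\phi$, $\ \mathbb EK_{\theta,x}\ge c\phi$, and $\sup_{i\ne j}\mathbb P(X_i\in B,X_j\in B)\le C\phi^{a/(a-1)}$.

**(U3)** The set $\mathcal S$ is bounded. For some $D$ and all $r\in(0,1]$, the set $\Theta$ is covered by $Cr^{-D}$ balls of radius $r$. For some $\kappa>0$, $\mathbb E\|X\|^\kappa<\infty$.

### 2.4 The nonparametric model

We assume that the following hold for some $b_1,\eta_0>0$, $l\ge1$ and $\tau$ with $\mathbb P(Y>\tau)>0$.

**(U4)** If $|t-\zeta|\le\eta_0$ and $|\langle z-x,\theta\rangle|\le\eta_0$, then
$$|F(\theta,t,z)-F(\theta,t,x)|\le C|\langle z-x,\theta\rangle|^{b_1}.$$

**(U5)** $\zeta+\eta_0\le\tau$, and for $0<\eta\le\eta_0$,
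$$F(\theta,\zeta-\eta,x)\le\gamma-c\eta^l,\qquad F(\theta,\zeta+\eta,x)\ge\gamma+c\eta^l .$$

**(U6)** The kernel $K\ge0$ is Lipschitz on $\mathbb R$ and vanishes outside $[-1,1]$. The distribution function $H$ satisfies $H(-L)=0$ and $H(L)=1$ for some $L>0$. The bandwidths tend to $0$, and $nh_K\ge c$.

## 3 Uniform almost complete rate of convergence

Fix any $\nu>0$ and set

$$
\varepsilon_n=n^\nu\Big(\frac1{\sqrt{n\phi}}+\frac{n^{2/(a+1)}}{n\phi}\Big).
$$

**Proposition 3.1.** *Under (U1)–(U6), if $\varepsilon_n\to0$, then*

$$
\sup_{\theta\in\Theta}\ \sup_{x\in\mathcal S}\ \sup_{|t-\zeta|\le\eta_0}|F^\circ(\theta,t,x)-F(\theta,t,x)|=\mathcal O_{a.co.}\big(h_K^{b_1}+\varepsilon_n\big).
$$

*Proof.* We use three lemmas, each of which gives the next. Write

$$\mathbb P_nf=\frac1n\sum_{i=1}^nf(Z_i),\qquad S_I(f)=\sum_{i\in I}\big(f(Z_i)-\mathbb Ef(Z_i)\big),\qquad R(y)=\mathbb P(Y\ge y).$$

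**Lemma 3.1.** *Let $g\ge1$ be an integer. Let $\mathcal F$ be a finite family of measurable functions with values in $[0,1]$, such that $\mathrm{Var}\,S_I(f)\le g^2$ for all $f\in\mathcal F$ and all integer intervals $I\subset[1,n]$. Then, for $p\ge1$ and $\lambda>0$,*

$$
\mathbb P\Big(\max_{f\in\mathcal F}|S_{[1,n]}(f)|>\lambda g\Big)\le C(p)\Big(\frac ng\,\alpha(g)+\frac{n^3|\mathcal F|}{\lambda^p}\Big).
$$

**Lemma 3.2.** *Let $J$ range over the intervals of $\mathbb R$, and $w$ over the weights*

$$
K_{\theta,x},\qquad K_{\theta,x}\frac{\delta\,\mathbf 1_{Y\le\tau}}{\bar G(Y)},\qquad\phi,\qquad\phi\,\frac{(1-\delta)\mathbf 1_{Y\le\tau}}{R(Y)}\qquad(\theta\in\Theta,\ x\in\mathcal S).
$$

*Under the hypotheses of Proposition 3.1,*
$$\sup_{w,J}|(\mathbb P_n-\mathbb E)(w\mathbf 1_{Y\in J})|=\mathcal O_{a.co.}(\phi\,\varepsilon_n).$$

**Lemma 3.3.** *Under the same hypotheses, $\sup_{t\le\tau}|\bar G(t)/\bar G_n(t)-1|=\mathcal O_{a.co.}(\varepsilon_n)$.*

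Work on the event where the last two bounds hold. Let $|t-\zeta|\le\eta_0$, so that $t\le\tau$. Since $\mathbb E[\delta\mid X,T]=\bar G(T)$ and $K_{\theta,x}$ is a function of $\langle X,\theta\rangle$,

$$
\mathbb E\Big[K_{\theta,x}\frac{\delta\,\mathbf 1_{Y\le t}}{\bar G(Y)}\Big]=\mathbb E[K_{\theta,x}\mathbf 1_{T\le t}]=\mathbb E[K_{\theta,x}F(\theta,t,X)].
$$

Using $\mathbb EK_{\theta,x}\ge c\phi$, we obtain, uniformly,

$$
F^\circ(\theta,t,x)
=\big(1+\mathcal O(\varepsilon_n)\big)\frac{\mathbb E[K_{\theta,x}F(\theta,t,X)]+\mathcal O(\phi\varepsilon_n)}{\mathbb EK_{\theta,x}+\mathcal O(\phi\varepsilon_n)}
=\frac{\mathbb E[K_{\theta,x}F(\theta,t,X)]}{\mathbb EK_{\theta,x}}+\mathcal O(\varepsilon_n).
$$

By (U4), $F(\theta,t,X)=F(\theta,t,x)+\mathcal O(h_K^{b_1})$ wherever $K_{\theta,x}>0$, and the result follows. □

**Theorem 3.1.** *Under (U1)–(U6), if $\varepsilon_n\to0$, then*

$$
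\sup_{\theta\in\Theta}\sup_{x\in\mathcal S}|\hat\zeta_\theta(\gamma,x)-\zeta_\theta(\gamma,x)|
=\mathcal O_{a.co.}\Big(h_H+\big(h_K^{b_1}+\varepsilon_n\big)^{1/l}\Big).
$$

*Proof of Theorem 3.1.* We omit $\theta$ and $x$. Comparing the sums term by term gives

$$F^\circ(t-Lh_H)\le\hat F(t)\le F^\circ(t+Lh_H).$$

Work on the event where the supremum in Proposition 3.1 is at most $u_n=C(h_K^{b_1}+\varepsilon_n)$. With $c$ from (U5), let $\eta=(2u_n/c)^{1/l}$, which tends to $0$. Then

$$
\hat F(\zeta-\eta-Lh_H)\le F^\circ(\zeta-\eta)\le\gamma-u_n,\qquad
\hat F(\zeta+\eta+Lh_H)\ge F^\circ(\zeta+\eta)\ge\gamma+u_n .
$$

Since $\hat F$ is nondecreasing, $|\hat\zeta-\zeta|\le\eta+Lh_H$. □

**Corollary 3.1.** *Assume (U1)–(U6), $0<b_2\le1$, $N_n\ge2$, and one of the following:*

*(a) $a>3$, $\ \phi\ge cn^{-2/(a+1)}$, and $m_n=nh_H^{2l-1}\phi$ satisfies $(\log n)^2/m_n<\log N_n$ and $m_n=\mathcal O((\log n)^2)$;*

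*(b) $(n\phi)^{-(a+1)/2}=\mathcal O(n^{-2})$.*

*Then $\sup_{\theta,x}|\hat\zeta_\theta(\gamma,x)-\zeta_\theta(\gamma,x)|=\mathcal O_{a.co.}(\rho_n^{1/l})$. In particular, (1.1) holds.*

*Proof.* Since $h_H\le h_H^{b_2/l}$, it suffices to find $\nu$ with $\varepsilon_n\to0$ and $\varepsilon_n=\mathcal O(\rho_n)$.

In case (a), $n\phi\ge cn^{(a-1)/(a+1)}$ and $a-1>2$. So $\varepsilon_n$ is at most a negative power of $n$ when $\nu$ is small, whereas $\rho_n\ge(\log n)/m_n\ge c/\log n$.

In case (b), $n^{2/(a+1)}\le C\sqrt{n\phi}$. So $\varepsilon_n\le Cn^\nu(n\phi)^{-1/2}\le C(n\phi)^{-1/3}\to0$ when $\nu$ is small, whereas $\rho_n\ge h_H+c(n\phi h_H)^{-1/2}\ge c(n\phi)^{-1/3}$. □

**Remark 3.1.** Suppose that the densities of $\langle X,\theta\rangle$ are uniformly bounded above and below near $\langle x,\theta\rangle$, and that the joint densities of pairs of these indices are uniformly bounded. Then (U2) holds with $\phi=h_K$ for any nonzero kernel as in (U6). If the other hypotheses hold with $a\ge5$ and $b_1=l=1$, the choice $h_H\le h_K=n^{-1/3}$ gives the rate $n^{-1/3+\nu}$, whatever the value of $D$.

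## 4 Remarks on the hypotheses

The labels (H·) and (A·) below are those of [12].

### 4.1 About the bandwidth conditions

Let $q=\mathbb P(X\in B)$ and $\psi=\sup_{i\ne j}\mathbb P(X_i\in B,X_j\in B)$. The variance of $\sum_{i\le n}\mathbf 1_B(X_i)$ is nonnegative, so $\psi\ge q^2-q/n$. By (H9)-(i), $nq\to\infty$, and hence $\psi\ge q^2/2$.

Hypothesis (H2) says that $\psi\le Cq^{1+1/a}n^{-1/a}$. It therefore forces $q\le Cn^{-1/(a-1)}$. The first half of (H9)-(ii) is $q\ge cn^{-2/(a+1)}$, so $a\ge3$. The second half implies $q=o(n^{-a/(a+1)})$, so $a<2$. This is a contradiction. (We have restored the parentheses in these two exponents. Without them, the second half contradicts (H9)-(i) directly.)

Corollary 3.1 covers two repairs.

- **Case (a)** discards the second half of (H9)-(ii). Apart from $a>3$, its conditions are the first half of (H9)-(ii) and part of (A6). It leaves out only the boundary case $a=3$, $\phi\asymp n^{-1/2}$, about which we claim nothing.
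- **Case (b)** uses (H10) in place of these bandwidth conditions. That hypothesis asks that $s_n^{-(a+1)}=o(n^{-\beta})$ for some $\beta>2$, where $s_n^2$ is a covariance sum. It serves in [12] to apply the Fuk–Nagaev inequality for bounded variables, so it should refer to the bounded weights $K_i$ rather than to $K_i/\mathbb EK_1$. Then $s_n^2\le Cn\phi$ by (5.2) below, and (H10) implies both (b) and $a>3$.

### 4.2 About the remaining conditions

Four requirements are not listed in [12, Theorem 4.2]. The first three are used tacitly there.

1. The flatness condition (H11), which defines $l$, holds for $F$. All constants are uniform in $(\theta,x)$. This includes lower bounds for $|F^{(l)}(\theta,\zeta,x)|$, for $\|\theta\|$ and for the radius of the neighbourhood in (H3).
2. A fixed neighbourhood of the quantiles lies in the compact set on which $F$ is assumed smooth, and below a point $\tau$ with $\mathbb P(Y>\tau)>0$. Beyond the support of $Y$, quantiles are not identifiable.
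3. $\mathbb EK_{\theta,x}\ge c\phi$. This is used in the proofs of [12, Lemmas 3.1 and 4.5].
4. $\|X\|$ has a moment of some positive order. Example 4.1 shows that some tail condition is needed.

Given these, the hypotheses of [12], without the second half of (H9)-(ii), imply ours.

- (U1) is (H1), read for the observed triples.
- (U2) follows from (A1), (H8) and (H2). Indeed $1/n\le\phi$, and $\phi^{1+2/a}\le\phi^{a/(a-1)}$ for $a\ge2$.
- (U3) follows from (A6), which gives $\log N_n=\mathcal O(\log n)$ for coverings of radius $\mathcal O((\log n)/n)$. As in the proofs of [12], the coverings are by norm balls.
- (U4) is (H3)-(i) applied to $x$ and $x+\langle z-x,\theta\rangle\theta/\|\theta\|^2$. The latter point has the same index as $z$. Hypothesis (H3)-(i) also forces $b_2\le1$, since $F$ is not constant near $\zeta$.
- (U5) follows from (H11) and (A5), by Taylor's formula and the monotonicity of $F$.
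- (U6) follows from (H6), (H8) and (A2). Also, (A1) gives $\phi\le Ch_K$, so $nh_K\to\infty$ by (H9)-(i).

**Example 4.1.** Let $e_0,e_1,\dots$ be orthonormal. Take independent variables $U,V_1,V_2,\dots$ uniform on $[-1,1]$, $T$ uniform on $[0,1]$, and a positive integer $Q$ with $\mathbb P(Q\ge j)=1/\log\log j$ for large $j$. Put

$$X=Ue_0+\sum_{j=1}^Qj(V_j-U)e_j,\qquad\Theta=\{\theta_j=e_0+e_j/j:\ j\ge1\},\qquad\mathcal S=\{0\}.$$

Use i.i.d. copies, censoring times uniform on $[2,3]$, a nonzero kernel, and $\phi=h_K=n^{-1/5}$. The index $\langle X,\theta_j\rangle$ equals $V_j$ if $j\le Q$ and $U$ otherwise, so it is uniform and independent of $T$. Thus $\zeta=\gamma$, and (U1)–(U6) hold except for the moment condition.

With probability tending to $1$, the set $A=\{i\le n:Q_i\ge n^{2n},\,T_i\le\gamma/2\}$ has at least $cn/\log n$ elements, and at most $Cn^{4/5}$ indices satisfy $|U_i|\le h_K$. Given $(Q_i,T_i,U_i)_{i\le n}$, the events

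$$\{K(-V_{ij}/h_K)\ge c\text{ for }i\in A,\ \ |V_{ij}|>h_K\text{ for }i\notin A\},\qquad j\le n^{2n},$$

are independent, and each has probability at least $n^{-n}$ if $c$ is small. So one of them occurs with probability tending to $1$. For that $\theta_j$, the set $A$ carries a proportion $1-o(1)$ of the kernel weight, whence $\hat\zeta_{\theta_j}(\gamma,0)\le\gamma/2+Lh_H$. Uniform consistency therefore fails.

## 5 Proofs of technical lemmas

We first show that weakly dependent σ-fields almost decouple outside a single small event.

**Lemma 5.1.** *For σ-fields $\mathcal A,\mathcal B$ and $\eta>0$, there is an event $E\in\mathcal A\vee\mathcal B$ with $\mathbb P(E^c)\le4\alpha(\mathcal A,\mathcal B)/\eta$ such that*

$$
\mathbb P(A\cap B\cap E)\le\mathbb P(A)\mathbb P(B)+\eta\big(\mathbb P(A)+\mathbb P(B)\big)\qquad\text{for all }A\in\mathcal A,\ B\in\mathcal B.
$$

*Proof.* Call $(A,B)\in\mathcal A\times\mathcal B$ *bad* if $\mathrm{Cov}(\mathbf 1_A,\mathbf 1_B)>\eta(\mathbb P(A)+\mathbb P(B))$. Take a maximal family of bad pairs $(A_k,B_k)$ with the $A_k$ disjoint and the $B_k$ disjoint. It is countable, because these events have positive probability.

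Let $A^*=\bigcup A_k$, $B^*=\bigcup B_k$ and $E=(A^*\cup B^*)^c$. By maximality, $(A\setminus A^*,B\setminus B^*)$ is never bad, which gives the displayed inequality.

For any finite subfamily, averaging over independent random signs $\sigma_k$ and using (1.2) gives

$$
\eta\sum_k\big(\mathbb P(A_k)+\mathbb P(B_k)\big)\le\sum_k\mathrm{Cov}(\mathbf 1_{A_k},\mathbf 1_{B_k})
=\mathbb E_\sigma\,\mathrm{Cov}\Big(\sum_k\sigma_k\mathbf 1_{A_k},\sum_k\sigma_k\mathbf 1_{B_k}\Big)\le4\alpha(\mathcal A,\mathcal B).
$$

This bounds $\mathbb P(E^c)$. □

*Proof of Lemma 3.1.* For $u,v\ge0$ we have $(u+v)^p\le2u^p+C(p)v^p$, as one sees by comparing $v$ with $(2^{1/p}-1)u$. Take $u=\max(\xi,\xi')$ and $v=\min(\xi,\xi')+g$. This gives $M=M(p)$ such that

$$
(\xi+\xi'+g)^p\le2(\xi^p+\xi'^p)+M\big(\min(\xi,\xi')^p+g^p\big)\qquad(\xi,\xi'\ge0).
\tag{5.1}
$$

Put $\eta=1/(2M)$.

*The exceptional event.* We define events $\Omega_I\in\sigma(Z_i:i\in I)$ recursively. If $|I|\le3g$, let $\Omega_I$ be the whole space. Otherwise, delete $g$ middle points of $I$, leaving two nonempty intervals $I',I''$ of length at most $|I|/2$. Let $E_I$ be given by Lemma 5.1 for the σ-fields of $I'$ and $I''$, and set

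$$\Omega_I=\Omega_{I'}\cap\Omega_{I''}\cap E_I.$$

Each split deletes $g$ new points, so starting from $[1,n]$ there are at most $n/g$ splits. Hence

$$\mathbb P(\Omega_{[1,n]}^c)\le8M\,\frac ng\,\alpha(g).$$

These events do not depend on $f$.

*The moments.* Fix $f\in\mathcal F$ and let $\mu(I)=\mathbb E[|S_I(f)|^p\mathbf 1_{\Omega_I}]$. For an interval $I$ that is split, put $\xi=|S_{I'}(f)|\mathbf 1_{\Omega_{I'}}$ and $\xi'=|S_{I''}(f)|\mathbf 1_{\Omega_{I''}}$.

If $u\ge g/\sqrt\eta$, Chebyshev's inequality gives $\mathbb P(\xi'>u)\le\eta$. Lemma 5.1 then gives

$$\mathbb P\big(\{\min(\xi,\xi')>u\}\cap E_I\big)\le2\eta\big(\mathbb P(\xi>u)+\mathbb P(\xi'>u)\big).$$

Integrating against $pu^{p-1}du$, we get

$$\mathbb E[\min(\xi,\xi')^p\mathbf 1_{E_I}]\le(g/\sqrt\eta)^p+2\eta\big(\mu(I')+\mu(I'')\big).$$

On $\Omega_I$ we have $|S_I(f)|\le\xi+\xi'+g$. So (5.1) yields

$$\mu(I)\le3\big(\mu(I')+\mu(I'')\big)+M'g^p,\qquad M'=M(1+\eta^{-p/2}).$$

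An interval that is not split has $\mu(I)\le(3g)^p$. Since $3\cdot2\cdot2^{-3}=3/4$, induction on $|I|$ gives

$$\mu(I)\le\max(3^p,4M')\,|I|^3g^p.$$

It remains to apply Markov's inequality on $\Omega_{[1,n]}$, sum over $f\in\mathcal F$, and add $\mathbb P(\Omega_{[1,n]}^c)$. □

*Proof of Lemma 3.2.* All the weights take values in $[0,C]$, because $\bar G$ and $R$ are at least $\mathbb P(Y>\tau)$ on $(-\infty,\tau]$. Errors of order $1/n$ are harmless, since $1/n\le\phi\varepsilon_n$.

*Reduction to polynomially many functions.* By taking differences, we may assume that $J$ is a lower half-line or $\mathbb R$. Let $t_j$ be the $(j/n)$-quantile of $Y$, for $1\le j<n$, and consider the sets $\emptyset$, $\mathbb R$, $(-\infty,t_j)$ and $(-\infty,t_j]$. Every such $J$ lies between two of these sets whose probabilities differ by at most $1/n$. As $0\le w\le C$, we may restrict $J$ to these sets, at a cost of $C/n$.

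The weight $K_{\theta,x}$ depends on $(\theta,x)$ only through $(\theta,\langle x,\theta\rangle)$. By (U3), the set of these pairs contains a net of mesh $n^{-2-3/\kappa}$ and of size polynomial in $n$. By (U6), moving to the nearest point of the net changes $w$ by at most $C/n$ on $\{\|X\|\le n^{3/\kappa}\}$. Moreover $\mathbb P(\|X\|>n^{3/\kappa})\le Cn^{-3}$. So the expectations change by at most $C/n$, and so do all the empirical means, outside one event of probability at most $Cn^{-2}$.

We are left with a family $\mathcal F$ of at most $n^{D'}$ functions $f=w\mathbf 1_{Y\in J}$, for some constant $D'$.

*Variances.* Each $f\in\mathcal F$ satisfies $0\le f\le C\mathbf 1_B(X)$ or $0\le f\le C\phi$. Also $\phi^2\le\phi^{a/(a-1)}$, since $a\ge2$. By (U1), (U2) and (1.2), we have $\mathrm{Var}f(Z_1)\le C\phi$ and

$$|\mathrm{Cov}(f(Z_1),f(Z_{1+k}))|\le C\min\big(\phi^{a/(a-1)},k^{-a}\big)\qquad(k\ge1).$$

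Splitting the sum over $k$ at $\phi^{-1/(a-1)}$, we get, for $I\subset[1,n]$,

$$
\mathrm{Var}\,S_I(f)\le\sum_{i,j\le n}|\mathrm{Cov}(f(Z_i),f(Z_j))|\le Cn\phi .
\tag{5.2}
$$

*Conclusion.* Take

$$\lambda=n^{\nu/2},\qquad g=\big\lceil n^{\nu/2}\big(\sqrt{n\phi}+n^{2/(a+1)}\big)\big\rceil .$$

Then $g^2$ exceeds the bound (5.2) for large $n$, and $\lambda g\le2n\phi\varepsilon_n$. Lemma 3.1, applied to the functions $f/C$, gives

$$
\mathbb P\Big(\max_{f\in\mathcal F}|(\mathbb P_n-\mathbb E)f|>2C\phi\varepsilon_n\Big)=\mathcal O\big(n^{-1-\nu(a+1)/2}+n^{3+D'-p\nu/2}\big).
$$

This is summable when $p$ is large enough. □

*Proof of Lemma 3.3.* Work on the event of Lemma 3.2, and let $R_n(y)=\mathbb P_n\mathbf 1_{Y\ge y}$. The weight $w=\phi$ gives $\sup|R_n-R|\le C\varepsilon_n$ and $\mathbb P_n\mathbf 1_{Y>\tau}\ge c$. Thus $Y_{(n)}>\tau$, and both $R_n$ and $R$ are at least $c$ on $(-\infty,\tau]$.

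Since $G$ is continuous, almost surely no censored observation is tied with another observation. Hence, uniformly in $t\le\tau$,

$$
-\log\bar G_n(t)=-\sum_{i=1}^n(1-\delta_i)\mathbf 1_{Y_i\le t}\log\Big(1-\frac1{nR_n(Y_i)}\Big)
=\mathbb P_n\frac{(1-\delta)\mathbf 1_{Y\le t}}{R(Y)}+\mathcal O(\varepsilon_n).
$$

By Lemma 3.2 for the last weight, this empirical mean is within $C\varepsilon_n$ of its expectation. Again by the continuity of $G$, that expectation is

$$
\int_{-\infty}^t\frac{\mathbb P(T>y)}{\mathbb P(T\ge y)\,\bar G(y)}\,dG(y)=\int_{-\infty}^t\frac{dG}{\bar G}=-\log\bar G(t).
$$

Taking exponentials completes the proof. □

## References

[1] Andrews, D. W. K. and D. Pollard (1994). An introduction to functional central limit theorems for dependent stochastic processes. *Int. Stat. Rev.* 62(1), 119–132.

[2] Attaoui, S., B. Bentata, S. Bouzebda, and A. Laksaci (2024). The strong consistency and asymptotic normality of the kernel estimator type in functional single index model in presence of censored data. *AIMS Math.* 9(3), 7340–7371.

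[3] Bradley, R. C. (1990). On ρ-mixing except on small sets. *Pacific J. Math.* 146(2), 217–226.

[4] Breslow, N. and J. Crowley (1974). A large sample study of the life table and product limit estimates under random censorship. *Ann. Statist.* 2(3), 437–453.

[5] Chaouch, M. and S. Khardani (2013). Kernel-smoothed conditional quantiles of randomly censored functional stationary ergodic data. arXiv:1304.4304.

[6] Dedecker, J., M. Kroll, F. Merlevède, and M. Wendler (2026). The empirical process of strongly mixing data. arXiv:2612.26461.

[7] Ferraty, F., A. Peuch, and P. Vieu (2003). Modèle à indice fonctionnel simple. *C. R. Math. Acad. Sci. Paris* 336(12), 1025–1028.

[8] Ferraty, F., A. Rabhi, and P. Vieu (2005). Conditional quantiles for dependent functional data with application to the climatic El Niño phenomenon. *Sankhyā* 67(2), 378–398.

[9] Ferraty, F. and P. Vieu (2006). *Nonparametric Functional Data Analysis*. Springer, New York.

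[10] Hamri, M. M., S. D. Mekki, A. Rabhi, and N. Kadiri (2022). Single functional index quantile regression for independent functional data under right-censoring. *Econometrics. Ekonometria. Advances in Applied Data Analysis* 26.

[11] Ibragimov, I. A. (1962). Some limit theorems for stationary processes. *Theory Probab. Appl.* 7(4), 349–382.

[12] Kadiri, N., A. Rabhi, and A. A. Bouchentouf (2018). Strong uniform consistency rates of conditional quantile estimation in the single functional index model under random censorship. *Depend. Model.* 6. doi:10.1515/demo-2018-0013.

[13] Ling, N., Z. Li, and W. Yang (2014). Conditional density estimation in the single functional index model for α-mixing functional data. *Comm. Statist. Theory Methods* 43(3), 441–454.

[14] Rio, E. (2000). *Théorie Asymptotique des Processus Aléatoires Faiblement Dépendants*. Springer, Heidelberg.

[15] Serfling, R. J. (1980). *Approximation Theorems of Mathematical Statistics*. Wiley, New York.

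[16] Shao, Q.-M. (1995). Maximal inequalities for partial sums of ρ-mixing sequences. *Ann. Probab.* 23(2), 948–965.
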